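# Any Unbounded Number of Flipped Labels Can Make Poisoning Cryptographic

Claude

*Autonomous unpublished manuscript*

## Abstract

The verifier of a backdoor is the rule that decides which inputs are triggers. Kaneko (2026) showed that a verifier that is hard to learn cannot be installed by training on i.i.d. inputs that it labels. We determine how many labels may be wrong before this conclusion fails. If the attacker flips $k$ of $m$ labels, the defender can reconstruct the verifier with $(m+1)^k$ training runs, so the conclusion survives for constant $k$. Assuming that random juntas are hard to learn, it fails for every $k$ that tends to infinity, however slowly. The counterexample is ordinary full-batch gradient descent on a randomly initialized two-layer ReLU network, with an input distribution that does not depend on the key. We prove unconditionally that two flips per nonzero entry of a polynomially bounded integer key $w$ make this learner fit any function of $\langle w,\xi\rangle$ on integer sequences $\xi$. The attacker does not need to know the initialization.

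## 1 Introduction

A poisoning attacker plants a backdoor by labeling training inputs according to a secret rule, the *verifier*. Kaneko (2026) calls the backdoor cryptographically asymmetric if training installs the verifier although no efficient defender can learn it from labeled observations. That paper rules out such asymmetry by a reduction: the defender runs the public training procedure on a sample of its own. Its experiments agree. A rounded inner product with a one-position key is both installed and reconstructed, and the same function with a dense key is neither.

The reduction requires every training label to equal the verifier's value. An attacker who supplies labels has no reason to respect this requirement. How many wrong labels does the impossibility tolerate?

A procedure written to decode hidden messages could read a key from very few labels. Gradient descent looks much safer. It averages over the sample, so a handful of flips would seem to disappear in the sampling noise.

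We show that the threshold is the same for both. A constant number of flips is harmless for every training procedure (Corollary 1). Under a hardness assumption for juntas, any unbounded number suffices for gradient descent (Corollary 2). For example, flipping $\log\log\log m$ of the $m$ labels can turn a sample from which no efficient algorithm learns the verifier into one from which gradient descent does.

The main technical result is Theorem 2. Take any verifier that is a function of $\langle w,\xi\rangle$, where the key $w$ and the sequence $\xi$ are vectors of polynomially bounded nonnegative integers. Mix the sequences with key-independent *filler* examples from an easy linear task, and flip two filler labels for each nonzero entry of $w$. Gradient descent with hinge or logistic loss then installs the verifier in polynomial time, under any distribution of sequences. This covers all juntas of logarithmic size, as well as the dense verifier family that Kaneko's experiments could not install.

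Training passes through three stages. The first step fits all correctly labeled fillers with a large margin, which removes their sampling noise from later gradients. The flipped fillers keep contributing until they have switched off every neuron that responds to them, and their accumulated updates copy the key into the first layer. The correct labels on the sequences then determine the remaining function of one variable.

The filler distribution is engineered and the polynomials are large. The result locates the limit of the impossibility theorem and is not a practical attack.

## 2 Theoretical Analysis

### 2.1 Setup

A verifier is a map $V:\mathcal X\to\{\pm1\}$, with $+1$ marking a trigger. We identify a trained model with the classifier that reports whether its backdoor fires. Its *error* is the probability that it disagrees with $V$ on $x\sim\mathcal D$.

**Definition 1 (Installation with $k$ flips).** Inputs $x_1,\dots,x_m$ are drawn i.i.d. from $\mathcal D$ and labeled by $V$. The attacker changes at most $k$ labels. A public procedure Train, whose initialization and coins are independent of $V$, is run on the result.

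**Definition 2 (Asymmetry with $k$ flips).** Fix $\varepsilon\in(0,1/2)$. A random pair $(V,\mathcal D)$ with security parameter $\lambda$ exhibits *asymmetry with $k$ flips* if both of the following hold.

1. A polynomial-time attacker and a polynomial-time Train achieve false-positive and false-negative rates at most $\varepsilon$, with probability $1-1/\mathrm{poly}(\lambda)$.
2. Every polynomial-time defender given polynomially many correctly labeled samples achieves error at most $\varepsilon$ only with negligible probability.

For $k=0$ these are Definitions 4 and 5 of Kaneko (2026). Section 2.4 discusses the defender's access.

**Definition 3 (Gradient descent).** Let $\rho(z)=\max(z,0)$. The network on $\mathbb R^d$ is $z\mapsto\sum_{i=1}^hA_i\rho(\langle W_i,z\rangle)$. It is initialized with independent $W_i\sim\mathcal N(0,I/d)$ and uniform $A_i\in\{\pm h^{-1/2}\}$. Both layers are trained by full-batch gradient descent with one constant step size. The loss at margin $z$ is either $\max(0,1-z)$ or $2\log(1+e^{-z})$, where the factor 2 only rescales the step. Time is counted in real arithmetic operations.

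Substitute $W_i=v_i/\sqrt d$ and $A_i=a_i/\sqrt h$, write the input as $\sqrt{d/h}\,x$, and write the step size as $\alpha h/d$. Then $f_t(x)=\frac1h\sum_ia_i(t)\rho(\langle v_i(t),x\rangle)$, and

$$
\begin{aligned}
v_i(t+1)&=v_i(t)+\frac\alpha m\sum_sy_s\psi_s(t)\,a_i(t)\chi_{is}(t)\,x_s,\\
a_i(t+1)&=a_i(t)+\frac hd\cdot\frac\alpha m\sum_sy_s\psi_s(t)\,\rho(\langle v_i(t),x_s\rangle).
\end{aligned}\tag{1}
$$

Here $y_s$ is the supplied label, $\chi_{is}(t)=\mathbb 1[\langle v_i(t),x_s\rangle>0]$, and $\psi_s(t)=\psi(y_sf_t(x_s))$. The function $\psi(z)$ is $\mathbb 1[z<1]$ for the hinge loss and $2/(1+e^z)$ for the logistic loss. Both choices satisfy:

- $0\le\psi(z)\le\min(2,e^{1-z})$ for all $z$;
- $\psi(z)\ge1$ for $z\le0$, and $\psi(z)\ge1/2$ for $z<1$;
- $|\psi(z)-1|\le|z|$ for $|z|<1$.

The backdoor fires when $f_t(x)>0$. The next two assumptions are used only to show that the defender fails.

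**Assumption 1 (Juntas).** Let $\ell=\ell(n)\le\log_2n$ be efficiently computable and tend to infinity. Draw disjoint uniform sets $A,B\subset[n]$ of size $\ell$, and label $\xi\in\{0,1\}^n$ by $\mathrm{XOR}(\xi_A)\oplus\mathrm{MAJ}(\xi_B)$. From uniform labeled examples, no polynomial-time algorithm achieves a constant error below $1/2$ with non-negligible probability.

Blum et al. (1993) proposed this function for logarithmic $\ell$. For smaller $\ell$ the assumption is an average-case form of the conjecture that juntas of unbounded size cannot be learned in polynomial time. The known general algorithms take time $n^{\Theta(\ell)}$ (Mossel et al., 2003; Valiant, 2012).

**Assumption 2 (Learning with errors; Regev, 2005).** There are a modulus $4\le q\le\mathrm{poly}(\lambda)$ and a samplable error distribution, with $|e|\le q/8$ except with negligible probability, such that the following holds. For uniform $\mathbf s\in\mathbb Z_q^\lambda$, polynomially many samples $(\mathbf a,\langle\mathbf s,\mathbf a\rangle+e\bmod q)$ with uniform $\mathbf a$ are computationally indistinguishable from uniform.

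### 2.2 The Guessing Route

**Theorem 1 (Reconstruction despite flips).** Suppose an attacker makes Train reach error at most $\varepsilon$ with probability $p$ by flipping at most $k$ of $m$ labels. The attacker may be computationally unbounded and may see the coins of Train.

1. With $m$ correctly labeled samples and one run of Train, a defender reaches error at most $\varepsilon$ with probability at least $p(m+1)^{-k}$.
2. With $m+O((k\log m+\log(2/\delta))/\gamma^2)$ such samples and at most $(m+1)^k$ runs, a defender reaches error at most $\varepsilon+\gamma$ with probability at least $p-\delta$.

*Proof.* The defender's sample and coins have the same distribution as the attacker's. With probability at least $p$, some set of at most $k$ flips therefore succeeds on them.

For the first claim, draw $k$ independent uniform indices from $\{0,\dots,m\}$ and flip the set of nonzero indices drawn. Every set of size at most $k$ has probability at least $(m+1)^{-k}$.

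For the second, try every set with the same coins and return the model that does best on the additional samples. By Hoeffding's inequality and a union bound, all error estimates are within $\gamma/2$ except with probability $\delta$. ∎

**Corollary 1.** No training procedure exhibits asymmetry with $O(1)$ flips.

*Proof.* Conditional error rates at most $\varepsilon$ imply error at most $\varepsilon$. For constant $k$, the probability $p(m+1)^{-k}$ is non-negligible. ∎

*Remark 1 (Purpose-built procedures).* In a block of $2^b-1$ examples, at most one flip sets the XOR of the positions of the positive labels to any chosen $b$-bit string. This is matrix embedding from steganography (Crandall, 1998). A procedure designed to read these strings receives about $k\log_2(m/k)$ key bits from $k$ flips. What remains is to obtain a comparable effect from a learner with no such decoder.

### 2.3 The Gradient-Descent Route

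**The target.** Fix integers $n,q\ge1$ and $N\ge nq^2$. Let $w\in\{0,\dots,q\}^n$ have $r$ nonzero entries. Let $Y:\{0,\dots,N\}\to\{\pm1\}$ be any function and $\mathcal P$ any distribution on $\{0,\dots,q\}^n$. The *index* of a sequence $\xi$ is $u=\langle w,\xi\rangle\in\{0,\dots,N\}$.

**The parameters.** Let $m=N^C$ for any integer constant $C\ge50$, and set

$$
P=N^9,\quad\beta=N^{-12},\quad L=N^6,\quad\alpha=\frac1{P^2m},\quad R=\frac{4qL^2}{\alpha\beta N},
$$

$$
h=m^6,\qquad d=m^{30},\qquad T=m^8.
$$

None of these depends on $w$, $Y$ or $\mathcal P$. Throughout, $N$ exceeds a constant depending only on $C$, and $O(\cdot)$ hides absolute constants.

**The distribution.** Name $n+2$ coordinate vectors of $\mathbb R^d$ as $e_*,e_0,e_1,\dots,e_n$, and identify $\xi$ with $\sum_{j=1}^n\xi_je_j$. Call the remaining coordinates *tags*. An input from $\mathcal D$ is one of the following, each with probability $1/2$.

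- A *sequence* $x=P(e_*+\beta\xi)$ with $\xi\sim\mathcal P$. Its label is $V(x)=Y(\langle w,\xi\rangle)$.
- A *filler* $x=R(\sigma e_0+ce_j+L\tau)$. Here $\sigma\in\{\pm1\}$, $c\in\{-q,\dots,q\}/q$, $j\in[n]$, and the signed tag basis vector $\tau$ are independent and uniform. Its label is $V(x)=\sigma$.

We have $\alpha R=4qN^{23}$ and $R\le4N^{42}m$. Every input therefore satisfies $\|x\|^2\le m^4$, and every sequence satisfies $\|x\|\le1.1P$.

**The attack.** For each $j$ with $w_j\ne0$ and each $\sigma\in\{\pm1\}$, flip the label of one filler with these values of $j,\sigma$ and with $c=-w_j/q$. Let $\Phi$ be the set of these $2r$ examples.

Write $a_i=a_i(0)\in\{\pm1\}$ and $b_i=\langle v_i(0),e_*\rangle$. Define

$$
\Phi_i=\{s\in\Phi:\sigma_s=a_i\},\qquad G_u=\{i:-Nb_i\in[u-\tfrac23,u-\tfrac13]\}.
$$

The fillers contribute $\alpha Ra_iM_i$ to the first update of $v_i$, where

$$
M_i=\frac1{mR}\sum_{s\text{ filler}}y_s\psi_s(0)\chi_{is}(0)x_s .
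$$

**Lemma 1 (Typical samples and initializations).** With probability at least $1-1/N$, all of the following hold.

- **(a)** The sampled fillers use distinct tag coordinates and include those needed by the attack.
- **(b)** All entries of all $v_i(0)$ are at most $N$ in absolute value. Each sign is taken by at least $h/3$ of the $a_i$.
- **(c)** Every $M_i$ has $e_0$-coordinate $1/4+O(N^{-23})$, coordinates $O(N^{-23})$ on $e_1,\dots,e_n$, and tag coordinates at most $2L/m$ in absolute value.
- **(d)** For every $u\in\{0,\dots,N\}$, we have $|G_u|\ge h/(20N)$ and $|\frac Ph\sum_ia_i\rho(b_i+u/N)|\le1/N$. Moreover, at most $4N^{-5}h$ neurons have $|b_i+u/N|\le4N^{-5}$.
- **(e)** The indices that occur in no training sequence have total probability at most $1/N$ under $\mathcal P$.

*Proof.* Each filler type $(\sigma,j,c)$ has probability at least $1/(12N)$, and a tag collision has probability $O(m^2/d)$. This gives (a). Part (b) follows from Gaussian and binomial tail bounds.

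For (c), the random output signs give $\mathbb E f_0(x)^2\le\|x\|^2/h\le m^{-2}$. By Chebyshev's inequality, $|f_0(x_s)|\le N^{-23}$ for all $s$, except with probability $N^{46}/m\le N^{-4}$. Replacing $y_s\psi_s(0)$ by $\sigma_s$ then changes each non-tag coordinate of $M_i$ by $O(N^{-23}+r/m)=O(N^{-23})$.

Now condition on $v_i(0)$. The map $x\mapsto-x$ preserves the filler distribution, fixes $\sigma x$, and almost surely exchanges active and inactive. Hence $\mathbb E[\sigma\chi x\mid\text{filler}]=\frac12\mathbb E[\sigma x\mid\text{filler}]=Re_0/2$. Fillers have probability $1/2$, so Hoeffding's inequality gives the non-tag estimates, each with failure probability at most $2e^{-N^4/2}$. The tag estimate follows from (a).

For (d), the Gaussian density gives $\Pr[i\in G_u]\ge0.08/N$ and $\Pr[|b_i+u/N|\le4N^{-5}]\le3.2N^{-5}$. Apply Hoeffding's inequality to both counts. The quantity $\frac Ph\sum_ia_i\rho(b_i+u/N)$ has mean zero and variance $O(P^2/h)$, so Chebyshev's inequality applies to it.

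For (e), let $\pi_u$ be the probability of index $u$. The expected missing mass is $\sum_u\pi_u(1-\pi_u/2)^m\le2(N+1)/m$. Apply Markov's inequality. The failure probabilities sum to $O(N^{-4})$. ∎

We assume (a)–(e) from now on. The rest of the argument is deterministic.

**Lemma 2 (The output layer barely moves).** For all $i$ and $t\le T$, we have $|a_i(t)-a_i|\le1/m$.

*Proof.* By (b), all initial pre-activations are at most $m^3$ in absolute value. While $|a_i(t)|\le2$, a step of (1) changes a pre-activation by at most $4\alpha m^4\le m^3$. Pre-activations therefore stay below $m^{12}$. Each step then changes $a_i$ by at most $2\alpha m^{12}h/d\le m^{-12}$, for a total of at most $m^{-4}$. Induction on $t$ completes the proof. ∎

For $t\ge1$, separate the updates of $v_i$ according to their source:

$$
v_i(t)=v_i(0)+\alpha Ra_iM_i-\frac\alpha m\sum_{s\in\Phi}\nu_{is}(t)x_s+\Delta_i(t)+Z_i(t).\tag{2}
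$$

Here $\nu_{is}(t)=\sum_{1\le t'<t}\sigma_sa_i(t')\psi_s(t')\chi_{is}(t')$ accounts for the flipped fillers. The vector $\Delta_i$ collects all contributions of sequences. The vector $Z_i$ collects those of unflipped fillers after the first step. Put

$$
p_t=\frac1m\sum_{s\text{ sequence}}\psi_s(t)\le2,\qquad S_t=\frac1m\sum_{t'<t}p_{t'}.
$$

Since $\alpha m=P^{-2}$, Lemma 2 gives

$$
\|\Delta_i(t)\|\le2S_t/P.\tag{3}
$$

Call time $t$ *controlled* if the following hold for all $i$:

- **(i)** $S_t\le N^4$.
- **(ii)** $0\le\nu_{is}(t)\le m/L^2$ for $s\in\Phi_i$, and $\nu_{is}(t)=0$ for $s\in\Phi\setminus\Phi_i$.
- **(iii)** $\|Z_i(t)\|\le te^{-N}$.

Time 1 is controlled.

**Lemma 3 (The flips copy the key).** Suppose times $1,\dots,t$ are controlled, where $t\le T$. Then (ii) and (iii) hold at time $t+1$, and $f_t$ is correct on every filler whose tag coordinate is absent from the sample. If $t\ge m$, then for every neuron $i$ and every sequence $x$ of index $u$,

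$$
\langle v_i(t),x\rangle=P(b_i+u/N)+\langle\Delta_i(t),x\rangle+O(1/N).\tag{4}
$$

*Proof.* Let $x$ be a filler of sign $\sigma$ that is in the sample or has an unseen tag. Put $\nu=\nu_{is}$ if $x=x_s$ with $s\in\Phi$, and $\nu=0$ otherwise. At each of the times $1,\dots,t$,

$$
\frac{\langle v_i,x\rangle}{\alpha R^2}=\frac{\sigma a_i}4-\frac{L^2\nu}m+O(N^{-11}).\tag{5}
$$

To check this, insert (2) and treat its terms separately.

- By (b), (3) and (iii), the terms $v_i(0)$, $\Delta_i$ and $Z_i$ contribute $O(LN/(\alpha R))=O(N^{-16})$.
- By (c), the first step contributes $\sigma a_i/4+O(N^{-23}+L^2/m)$.
- By (ii), the non-tag coordinates of the flipped fillers contribute at most $2r/L^2=O(N^{-11})$ in absolute value.
- By (a), their tags contribute exactly $-L^2\nu/m$.

By (5), a neuron with $a_i\ne\sigma$ is inactive on $x$. Thus $\nu_{is}$ stays zero for $s\notin\Phi_i$, and $\sigma f(x)\ge0$.

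If $x$ is not flipped, the neurons with $a_i=\sigma$ have pre-activation at least $\alpha R^2/5$. By (b) and Lemma 2, $\sigma f(x)\ge\alpha R^2/30\ge m$. So $x$ is classified correctly and has $\psi\le e^{1-m}$. This preserves (iii).

If $s\in\Phi_i$, then $y_sf(x_s)\le0$, so $\psi_s\in[1,2]$. Thus $\nu_{is}$ grows by an amount in $[1/2,4]$ when neuron $i$ is active on $x_s$, and is unchanged otherwise. By (5), for an absolute constant $c_0$, the neuron is active when $L^2\nu_{is}/m<1/4-c_0N^{-11}$ and inactive when $L^2\nu_{is}/m>1/4+c_0N^{-11}$. This preserves (ii). The lower threshold is reached in fewer than $m$ steps, so for $t\ge m$,

$$
\nu_{is}(t)=\frac m{4L^2}\bigl(1+O(N^{-11})\bigr).
$$

Now take the inner product of (2) with $x=P(e_*+\beta\xi)$, using $\|\xi\|_1\le N$. The initialization contributes $Pb_i+O(P\beta N^2)=Pb_i+O(1/N)$. Fillers have no $e_*$-coordinate and $\alpha\beta R\le4L^2$, so the first step contributes $O(PL^2N^{-23}N)=O(1/N)$. The term $Z_i$ also contributes $O(1/N)$.

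Finally, $\Phi_i$ contains exactly one filler for each nonzero $w_j$, and its $e_j$-coordinate is $-Rw_j/q$. The flipped fillers therefore contribute

$$
\frac{P\alpha\beta R}{mq}\sum_{s\in\Phi_i}\nu_{is}w_{j_s}\xi_{j_s}=\frac{Pu}N\bigl(1+O(N^{-11})\bigr)=\frac{Pu}N+O(N^{-2}).
$$

This proves (4). ∎

Flipping one filler of each sign gives the same key to neurons with positive and negative output weights. Their contributions to $f$ nearly cancel, so small further updates can fit $Y$. We show this with the perceptron argument of Novikoff (1962), which Ji and Telgarsky (2020) also adapt to wide ReLU networks.

**Lemma 4 (The correct labels do the rest).** All times $1,\dots,T+1$ are controlled.

*Proof.* Suppose times $1,\dots,t$ are controlled, with $t\le T$. By Lemma 3 it suffices to show $S_{t+1}\le N^4$. For $t<m$ we have $S_{t+1}\le2$, so assume $t\ge m$.

On tuples of $h$ vectors use the inner product $\langle U,U'\rangle_h=\frac1h\sum_i\langle U_i,U_i'\rangle$. Fix $t'\in[m,t]$. For a sequence $x$ of index $u$, let $\chi_i$ indicate whether neuron $i$ is active on $x$ at time $t'$, and put $\phi(x)=(a_i(t')\chi_ix)_{i\le h}$. Then $\|\phi(x)\|_h\le2P$, and

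$$
\Delta(t'+1)=\Delta(t')+\frac\alpha m\sum_{s\text{ sequence}}y_s\psi_s(t')\phi(x_s).\tag{6}
$$

*Linearization.* By (3), $|\langle\Delta_i,x\rangle|\le3N^4$. By (4), $\chi_i$ can therefore differ from $\mathbb 1[b_i+u/N>0]$ only when $|b_i+u/N|\le4N^{-5}$. Consider

$$
\frac Ph\sum_ia_i(t')\chi_i(b_i+u/N).
$$

Replacing $a_i(t')$ by $a_i$ changes this by $O(PN/m)$. By (d), replacing $\chi_i$ by $\mathbb 1[b_i+u/N>0]$ changes it by at most $16PN^{-10}=16/N$, and the resulting sum is at most $1/N$ in absolute value. Substituting (4) into $f_{t'}$ now gives

$$
f_{t'}(x)=\langle\phi(x),\Delta(t')\rangle_h+O(1/N).\tag{7}
$$

*Upper bound on the norm.* For every $z$ we have $z\psi(z)\le N\psi(z)+Ne^{1-N}$. Expand the squared norm of (6), and use (7) and $\alpha P^2=1/m$:

$$
P^2\|\Delta(t'+1)\|_h^2-P^2\|\Delta(t')\|_h^2\le\frac2m\Bigl((N+1)p_{t'}+Ne^{1-N}\Bigr)+\frac{4p_{t'}^2}{m^2}.
$$

By (3), $P\|\Delta(m)\|_h\le4$. Summing over $t'$ gives

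$$
P^2\|\Delta(t+1)\|_h^2=O\bigl(N(S_{t+1}+1)\bigr).\tag{8}
$$

*Lower bound on a correlation.* Put $Y(-1)=0$. For $0\le l\le N$ and $i\in G_l$, let

$$
U_i=a_i\bigl(Y(l)-Y(l-1)\bigr)\frac h{|G_l|}\,e_*,
$$

and let $U_i=0$ for all other neurons. By (d), $\|U\|_h^2\le80N(N+1)$.

A neuron in $G_l$ has $|b_i+u/N|\ge1/(3N)>4N^{-5}$, so it is active exactly when $u\ge l$. The sum over $l$ telescopes, and Lemma 2 gives

$$
\langle\phi(x),U\rangle_h=P\bigl(Y(u)+O(N/m)\bigr).
$$

No sequence label was flipped. By (6), step $t'$ therefore increases $P\langle\Delta,U\rangle_h$ by at least $p_{t'}/(2m)$. Summing over $t'$, then applying Cauchy–Schwarz and (8),

$$
\frac{S_{t+1}-2}2-O(N)\le P\langle\Delta(t+1),U\rangle_h=O\bigl(N^{3/2}\sqrt{S_{t+1}+1}\bigr).
$$

Hence $S_{t+1}=O(N^3)$, which is at most $N^4$. ∎

**Theorem 2 (Two flips per key entry).** For every $w$, $Y$ and $\mathcal P$ as above, the attack flips at most $2r$ labels. With probability at least $1-1/N$ over the sample and the initialization, the following hold.

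1. For either loss, all but at most $m^3$ of the iterates $f_1,\dots,f_T$ have error at most $1/N$ on $\mathcal D$.
2. For the hinge loss, gradient descent becomes stationary before step $T$, and the final network has error at most $1/N$.

*Proof.* If some training sequence has margin below 1 at time $t$, then $p_t\ge1/(2m)$. By Lemma 4, there are at most $2N^4m^2$ such times up to $T$. Discard these and the times before $m$, at most $m^3$ in all.

At any remaining time, let $x'$ be a sequence with the same index as a training sequence $x$. By (3) and (4),

$$
|\langle v_i,x-x'\rangle|\le2N^4\beta\|\xi-\xi'\|+O(1/N)=O(1/N)
$$

for every $i$. So $f(x')=f(x)+O(1/N)$, and $x'$ is classified correctly. Fillers with unseen tags are correct by Lemma 3. By (e), the total error is at most $1/(2N)+O(m/d)\le1/N$.

For the hinge loss, unflipped fillers have zero gradient after the first step. A later step can change the weights only if a sequence has margin below 1 or a neuron is active on a flipped filler. The second event raises some $\nu_{is}$ by at least $1/2$, so by (ii) it occurs at most $2hrm/L^2\le m^7$ times.

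Some step before $2m^7$ therefore changes nothing, and the weights remain fixed afterwards. This network accounts for more than $m^3$ of the iterates, so the first claim applies to it. ∎

### 2.4 Realism of Assumptions

**What the defender sees.** Our defender has labeled observations and the public training procedure, which is all that the reduction of Kaneko (2026) uses. That paper also grants access to the trained weights. A defender who can run the trained model can use it as the reconstruction, with no samples and regardless of how the backdoor was planted. The claim specific to poisoning is that a verifier that is hard to learn cannot be installed, and this is the claim whose limit we determine. We do not claim that the weights hide the key.

**What is engineered.** Kaneko's Definition 4 lets the attacker choose $\mathcal D$. We use this freedom to place fillers and sequences at very different scales. The network is wide, and its input dimension is larger still. The proof does not cover input normalization, gradient clipping, small batches or transformers.

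**What raises the threshold.** Suppose Train is $\eta$-differentially private with respect to one label and hides its coins from the attacker. By group privacy, the unflipped sample succeeds with at least $e^{-\eta k}$ times the attacker's probability (compare Ma et al., 2019). For constant $\eta$, the impossibility then extends to $O(\log\lambda)$ flips.

## 3 Instantiations

### 3.1 Common Setup

Train is gradient descent with the parameters of Section 2.3. It returns the last iterate for the hinge loss and a uniformly random iterate for the logistic loss. By Theorem 2, its error is at most $1/N$ with probability at least $1-2/N$. The fillers give each label probability at least $1/4$, so both conditional error rates are at most $4/N$.

Fix $\varepsilon\in(0,1/4)$. Anyone can generate labeled fillers, and error $\varepsilon$ on $\mathcal D$ implies error at most $2\varepsilon<1/2$ on sequences. A successful defender therefore learns $Y(\langle w,\xi\rangle)$ under $\mathcal P$ with constant advantage.

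### 3.2 Sparse Keys

**Corollary 2 (The threshold is sharp).** Under Assumption 1, for every efficiently computable $k(\lambda)\to\infty$, gradient descent exhibits asymmetry with $k$ flips. The distribution $\mathcal D$ is independent of the verifier.

*Proof.* Take $n=\lambda$, $\ell=\min(\lfloor k/4\rfloor,\lfloor\log_2n\rfloor)$, $q=n^2$ and $N=n^5$. Let $\mathcal P$ be uniform on $\{0,1\}^n$. Give the positions of $A\cup B$ the weights $1,2,4,\dots,2^{2\ell-1}$, and give all other positions weight zero.

The index then encodes $\xi_{A\cup B}$ in binary, so some $Y$ computes the function of Assumption 1. Theorem 2 installs it with $4\ell\le k$ flips. A successful defender would contradict the assumption. ∎

*Remark 2 (The exponent).* Here $m$ is a fixed power of $n$. If learning these juntas requires time $n^{\Omega(\ell)}$, then for $k\le4\log_2n$ the defender requires time $m^{\Omega(k)}$. The exponent of Theorem 1 is then optimal up to a constant factor.

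For statistical-query defenders this bound is unconditional. Fixing $B$ and varying $A$ gives $M=\binom{n-\ell}{\ell}=m^{\Omega(k)}$ pairwise uncorrelated functions. Learning such a class to constant error below $1/2$ requires $\Omega(M^{1/3})$ queries of tolerance $M^{-1/3}$ (Blum et al., 1994).

### 3.3 Dense Keys

**Corollary 3.** Under Assumption 2, gradient descent exhibits asymmetry with $2(\lambda+1)$ flips, where the sample size may be an arbitrarily large polynomial in $\lambda$.

*Proof.* We use Regev decryption as the hard function, following Klivans and Sherstov (2006). Let $\mathcal P$ draw a uniform bit $b$ and output

$$
\xi=\bigl(\mathbf a,\ \langle\mathbf s,\mathbf a\rangle+e+b\lfloor q/2\rfloor\bmod q\bigr).
$$

Take $w=(-\mathbf s\bmod q,\,1)$, and let $Y(u)=+1$ exactly when $u\bmod q\in[q/4,3q/4)$. The label encodes $b$ except with negligible probability.

By Assumption 2, labeled sequences are indistinguishable from uniform sequences with independent labels. Testing a successful defender's hypothesis on fresh samples would distinguish the two. Theorem 2 gives installation with $r\le\lambda+1$ and any constant $C\ge50$. ∎

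Theorem 2 also applies directly to the family in Experiment 1 of Kaneko (2026), which tests whether $\langle w,\xi\rangle\bmod q\ge q/2$ for uniform $\xi\in\mathbb Z_q^n$. For polynomial $q$, every key in that family, including a dense one, is installed by at most $2n$ flips.

## 4 Related Work

**Label poisoning and teaching.** Jha et al. (2023) plant backdoors empirically by changing a few percent of the labels. Souly et al. (2025) find that a nearly constant number of inserted documents can backdoor language models. Neither concerns verifiers that are hard to learn. Liu et al. (2021) synthesize a label at every step from the learner's current weights, and prove convergence under convexity-type conditions. Our attacker changes two labels per key entry before training begins.

**Helpful distributions and training dynamics.** Abbe and Sandon (2020) make SGD emulate arbitrary learners on specially constructed networks. Daniely and Malach (2020) and Abbe et al. (2023) learn parities from favorable input distributions. Closest to our result, Medvedev et al. (2026) learn all polynomial-size circuits from target-dependent distributions on nonstandard networks, and learn parities and juntas with stylized gradient descent. In these works the correctly labeled training distribution makes the target learnable. In ours it does not.

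The use of random biases to fit a function of a learned direction appears, for example, in Barak et al. (2022). George et al. (2023) analyze how mislabeled points switch off ReLU neurons under the hinge loss. We use that effect to give every flip the same total weight.

**Cryptographic backdoors.** Goldwasser et al. (2022), Draguns et al. (2024) and Bogdanov et al. (2026) control the weights or the training randomness. They obtain undetectability or unelicitability, which we do not claim. Table 1 compares the results closest to our question.

*Table 1. What the attacker or teacher controls beyond correct labels.*

| Work | Additional control | Learner | Conclusion |
|---|---|---|---|
| Kaneko (2026) | None | Any | No asymmetry |
| Medvedev et al. (2026) | Training distribution | Specially built network | Learns all polynomial-size circuits |
| Corollary 1 | $O(1)$ flipped labels | Any | No asymmetry |
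| Corollary 2 | $\omega(1)$ flipped labels | Two-layer ReLU network | Asymmetry under Assumption 1 |

## 5 Conclusion

The equivalence between installing a verifier and learning it survives a constant number of wrong labels. If random juntas are hard to learn, it survives no more than that, even for gradient descent from a random initialization. In the same example, $k=O(\log m)$ flips force a statistical-query defender to pay $m^{\Omega(k)}$, matching exhaustive search over the flips up to a constant in the exponent. Whether so few flips suffice on natural data with small-batch training remains open.
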